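# A Complexity Dichotomy for Possibilistic Logic Programming with Grid-Aligned Piecewise Linear Fuzzy Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we classify the complexity of entailment from Horn programs of possibilistic Gödel logic with fuzzy unification over the real line. Programs use all integer shifts of a fixed finite set of continuous piecewise linear membership functions, with integer breakpoints and rational values at those points. They may also contain crisp interval facts. In this setting, (i) we decide entailment in time $n^{O(\log n)}$ when the membership functions are monotone in the same direction and satisfy a separation condition; (ii) we prove that entailment is coNP-complete in every other case, even for non-recursive programs; and (iii) we make the borderline explicit for trapezoids and ramps, where the first case holds exactly for ramps of one direction whose width ratios are all powers of a single integer.

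## 1 INTRODUCTION

Horn rules are the basis of logic programming because their consequences can be computed efficiently. Extensions of logic programming to vague and uncertain knowledge try to keep this property. In [Alsinet and Godo, 2000], Horn rules are read in Gödel logic and weighted by lower bounds on their necessity. As long as the propositional variables are unrelated, a weighted modus ponens is complete. The authors then interpret variables as fuzzy sets on shared domains, so that "John is about 16" gives some support to "John is young". For this *fuzzy unification* they give sound rules, and they report completeness for a restricted class of programs.

Their stated aim is a proof method that is both complete and efficient. Whether one exists for unrestricted programs depends on the fuzzy sets in use. We study this question for sets like those in their examples, which are piecewise linear on a real domain and have integer corners. We assume that a shape such as "about" may be centered at any integer.

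Our first aim is to separate the hard vocabularies from the others. It is easy to see that rising and falling edges, together with interval facts, can express disjunction. The main case is that of monotone fuzzy sets, such as "at least about 18", where inference only propagates lower bounds. Each unification transforms a lower bound by an affine map. We call a vocabulary *separated* if a composition of these maps is never a non-zero translation that is arbitrarily small relative to the interval on which it applies. We prove that entailment takes quasi-polynomial time for monotone separated vocabularies, and is coNP-complete for all the others.

Our second aim is to make this condition explicit for the usual membership functions. For ramps of one direction it is arithmetical. Widths $\{1,2\}$ or $\{3,6,24\}$ give a quasi-polynomial problem, even with recursion. Widths $\{2,3\}$ or $\{1,2,6\}$ give a coNP-complete problem, even for satisfiable non-recursive programs without interval facts. Here the hardness comes from the necessity measure. It quantifies over a truth level, and a program can use that level to encode a Boolean assignment.

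The classification is for the shift-invariant vocabularies just described. We do not prove that the quasi-polynomial cases are polynomial, nor that separation is decidable for general shapes.

Section 2 fixes the language and its semantics. Section 3 defines separation and characterizes it for ramps. Section 4 gives the proof procedure. Section 5 proves hardness and concludes the dichotomy. Section 6 reviews earlier work and credits the techniques we borrow.

## 2 POSSIBILISTIC PROGRAMS OVER REAL DOMAINS

A *sort* is the name of a real quantity, such as the age of John.

**Definition 1 (Vocabulary)** *A shape is a function $A:\mathbb R\to[0,1]$ that attains 0 and 1, is rational at the integers, is affine on every interval $[k,k+1]$ with $k\in\mathbb Z$, and is non-constant on only finitely many of these intervals. A vocabulary $\mathcal V$ is a finite non-empty set of shapes. A fuzzy propositional variable, or atom, is an expression $A(x-k)$, where $A\in\mathcal V$, $x$ is a sort and $k\in\mathbb Z$.*

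Any other equally spaced grid reduces to the integers by a change of unit.

**Definition 2 (Program)** *A clause is a pair $(H,\beta)$, where $\beta\in[0,1]$ is rational. The formula $H$ is either $p_1\wedge\dots\wedge p_k\to p$, with $k\ge0$ and $p_1,\dots,p_k,p$ atoms, or an interval fact $x\in[l,l']$ with rational ends. A program is a finite set of clauses. It is non-recursive if the graph with an edge from each body sort to the corresponding head sort is acyclic.*

The semantics is that of [Alsinet and Godo, 2000]. An interpretation $I$ assigns a real number to each sort, and gives $A(x-k)$ the truth value $A(I(x)-k)$. An interval fact has value 0 or 1, and we treat it as a head with an empty body. Conjunction is the minimum, and the empty body has value 1. An implication has value 1 if its body is at most its head, and the value of its head otherwise.

A *model* of a program $P$ is a possibility distribution $\pi$ on interpretations, attaining the value 1, under which $H$ has necessity at least $\beta$ for each $(H,\beta)\in P$. The latter condition means that

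$$\pi(I)\le\max(1-\beta,I(H))\quad\text{for all } I.$$

We write $P\models(q,\alpha)$ if every model of $P$ satisfies $(q,\alpha)$, and $\|q\|_P$ for the supremum of such $\alpha$.

The problem $\mathrm{ENT}(\mathcal V)$ asks whether $P\models(q,\alpha)$, given a program $P$, an atom $q$ and a rational $\alpha\in[0,1]$. Numbers are written in binary and $n$ is the input length. The vocabulary is fixed, and all implicit constants may depend on it.

**Definition 3 (Level model)** *Let $t\in(0,1]$. A clause of weight $\beta$ is active at $t$ if $\beta>1-t$. An interpretation $I$ is a $t$-model of $P$ if every active clause $p_1\wedge\dots\wedge p_k\to p$ satisfies*

$$\min(t,I(p_1),\dots,I(p_k))\le I(p).$$

*A counterexample to $(q,\alpha)$ is a pair $(t,I)$ such that $1-\alpha<t\le1$, $I$ is a $t$-model, and $I(q)<t$.*

**Proposition 1** *$P\not\models(q,\alpha)$ iff $P$ has a 1-model and there is a counterexample to $(q,\alpha)$.*

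*Proof:* Put $\pi_P(I)=\min_{(H,\beta)\in P}\max(1-\beta,I(H))$. By the truth function of the implication, $\pi_P(I)\ge t$ iff $I$ is a $t$-model. The models of $P$ are the normalized distributions below $\pi_P$. So there is one iff there is a 1-model, and then $\pi_P$ is the greatest. In that case entailment fails iff $\pi_P(I)>\max(1-\alpha,I(q))$ for some $I$, that is, iff there is a counterexample. □

The numbers $1-\beta$ split $(1-\alpha,1]$ into *level intervals* $(t_0,t_1]$, on each of which the set of active clauses is constant.

**Proposition 2** *$\mathrm{ENT}(\mathcal V)$ is in coNP, and $\|q\|_P$ can be computed with polynomially many calls to it. Moreover, there is $\epsilon=2^{-n^{O(1)}}$ such that every level interval $(t_0,t_1]$ with a counterexample has one with $t\ge t_0+\epsilon$ and $t\ge I(q)+\epsilon$.*

*Proof:* Choose a level interval, an interval of linearity for each atom, and one argument of the minimum in each active clause. The conditions on a counterexample then form a linear system of polynomial size, and every counterexample solves such a system. The same holds for 1-models. This gives membership in coNP.

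For each system, the best margin in its two strict inequalities and the supremum of $t$ are optima of linear programs. They are therefore rationals of polynomial size. The first fact gives $\epsilon$. The second shows that $\|q\|_P$ has polynomial size, so binary search recovers it. □

## 3 SEPARATED VOCABULARIES

A vocabulary is *monotone* if its shapes are all non-decreasing or all non-increasing. The substitution $x\mapsto-x$ turns the second case into the first, and we always assume it has been made.

Let $\mathcal V$ be monotone. A *piece* is a non-constant function $\phi(u)=A(k+u)$, $u\in[0,1]$, with $A\in\mathcal V$ and $k\in\mathbb Z$. We extend it to an increasing affine bijection of $\mathbb R$. We write $[\phi](x)$ for the atom $A(x+k)$, which equals $\phi(x)$ on $[0,1]$.

**Definition 4 (Transfer, word)** *A transfer is a map $\psi^{-1}\phi$, where $\phi$ and $\psi$ are pieces. A word is a sequence $w=g_m\cdots g_1$ of transfers, and it computes their composition. Its initial parts are the words $g_i\cdots g_1$ with $0\le i\le m$. It is valid at $u$ if every initial part maps $u$ into $[0,1]$. Its domain $D(w)$ is the set of points at which it is valid.*

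Transfers describe unification: at level 1, the rule $[\phi](x)\to[\psi](y)$ turns $x\ge u$ into $y\ge\psi^{-1}\phi(u)$ whenever both bounds lie in $(0,1]$.

The set $\mathcal G$ of transfers is finite, contains the identity and is closed under inverses. Each $D(w)$ is a closed interval, possibly empty or a single point, and $|D(w)|$ denotes its length. The inverse word satisfies $D(w^{-1})=w(D(w))$.

**Definition 5 (Separation)** *A monotone vocabulary is separated if there is $\eta>0$ such that $|\delta|\ge\eta\,|D(w)|$ whenever a word $w$ computes a translation $u\mapsto u+\delta$ with $\delta\ne0$.*

Two elementary facts will be used repeatedly.

**(F1)** If $w$ and $w'$ have the same slope and are both valid on an interval $J$, then $w'^{-1}w$ is a translation by some $\delta$, and it is valid on $J\cap(J-\delta)$. Its domain thus has length at least $|J|-|\delta|$.

**(F2)** A multiplicative group of positive rationals either consists of the powers of one integer, or contains a fraction $a/b$ with $a>b\ge2$ coprime. Indeed, if it is non-trivial and its elements above 1 are all integers, then the least of them generates it.

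**Proposition 3** *If the slopes of all transfers $g$ with $|D(g)|>0$ are powers of one integer, then $\mathcal V$ is separated.*

*Proof:* Let $M$ be a common denominator of the numbers $g(0)$, $g\in\mathcal G$. Let $w=g_m\cdots g_1$ be a translation by $\delta\ne0$ with $|D(w)|>0$. Let $\lambda_i$ be the slope of $g_i\cdots g_1$, and let $\Lambda=\max_i\lambda_i$. Validity gives $\Lambda|D(w)|\le1$.

Now $\delta=\sum_i g_i(0)/\lambda_i$, and each $\Lambda/\lambda_i$ is an integer. So $M\Lambda\delta$ is a non-zero integer, and $|\delta|\ge1/(M\Lambda)\ge|D(w)|/M$. □

The converse fails, so separation is not determined by the slopes alone.

**Example 1** *Take one shape with successive values $0,1$ and another with successive values $0,\frac13,1$. The pieces are the identity, $\phi_1(u)=u/3$ and $\phi_2(u)=(1+2u)/3$. A word whose domain has positive length contains no $\phi_i^{-1}\phi_j$ with $i\ne j$. Deleting identities and cancelling factors $\phi_i^{-1}\phi_i$ can only enlarge the domain. This reduces the word to $\Phi\Psi^{-1}$, where $\Phi$ and $\Psi$ are products of $\phi_1$ and $\phi_2$. If it is a non-zero translation, then $\Phi([0,1])$ and $\Psi([0,1])$ have equal lengths and disjoint interiors. The vocabulary is therefore separated, with $\eta=1$.*

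A *ramp* of width $W\in\{1,2,\dots\}$ is an integer shift of $\min(1,\max(0,x/W))$ or of its mirror image.

**Theorem 1 (Ramps)** *A vocabulary of ramps of one direction is separated iff all ratios of their widths are powers of one integer.*

*Proof:* The transfers are the maps $u\mapsto r(k+u)-k'$, where $r=W'/W$ is a ratio of widths, $0\le k<W$ and $0\le k'<W'$. Sufficiency follows from Proposition 3.

Conversely, suppose the condition fails. By (F2), some product of ratios equals $\lambda=b/a$, with $a>b\ge2$ coprime. Write $\{z\}$ for the fractional part of $z$. Then $\{rz\}=g(\{z\})$ for the transfer $g$ given by $k=\lfloor z\rfloor\bmod W$ and $k'=\lfloor rz\rfloor\bmod W'$.

Fix $m$ and an integer $0\le j<a^m$. Starting from $z=j+u$, multiply successively by the factors of $\lambda$, and do this $m$ times. The partial products are bounded independently of $m$. Hence, as $u$ ranges over $(0,1)$, the integer parts jump at $O(m)$ points in total, uniformly in $j$.

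For a suitable $K=O(m)$, some interval $[i/K,(i+1)/K]\subseteq[0,1]$ therefore has no jump in its interior. We obtain a word $w_j$, valid on that interval, with

$$w_j(u)=\lambda^m u+c_j,\qquad |c_j|\le1,\qquad c_j\equiv jb^m/a^m\pmod 1.$$

The $c_j$ are distinct, and at least $a^m/K$ of these words share the same interval. For large $m$, two of those satisfy $0<|c_j-c_{j'}|\le4K/a^m$. By (F1), $w_{j'}^{-1}w_j$ is a non-zero translation by at most $4K/b^m$, with a domain of length at least $1/K-4K/b^m$. Letting $m\to\infty$ shows that the vocabulary is not separated. □

## 4 A PROOF PROCEDURE FOR SEPARATED VOCABULARIES

Throughout this section $\mathcal V$ is monotone and separated. Words of length $m$ may still compute exponentially many maps. We show that a computation whose lower bounds only increase can meet few of them.

### 4.1 COUNTING UNIFICATIONS

**Proposition 4** *There is a polynomial $\Omega$ such that, for all $u,v$ and $m\geq1$, the words $w$ of length at most $m$ with $u\in D(w)$ and $v\in w(D(w))$ compute at most $\Omega(m)$ different maps.*

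*Proof:* There are at most $(m+1)^{|\mathcal G|}$ slopes. Fix one, so that the map is determined by the point $w^{-1}(v)\in D(w)$. The words with $D(w)=\{u\}$ then give at most one map.

For the other words, $|D(w)|\ge2^{-O(m)}$, since the ends of $D(w)$ are rationals with $O(m)$ bits. Fix one of the $O(m)$ possible integers $j$ with $2^{-j}\le|D(w)|<2^{1-j}$. The domain contains one of the two intervals of length $2^{-j-1}$ that have $u$ as an end. Fix this interval $J$ too.

The points $w^{-1}(v)$ now lie within $4|J|$ of $u$. If two of them differ by $\delta\ne0$, then (F1) and separation give $|\delta|\ge\eta(|J|-|\delta|)$. So there are at most $1+8(1+\eta)/\eta$ such points. □

Let $u^1\le u^2\le\dots\le u^T$ be vectors in $[0,1]^d$, ordered componentwise, with $d\ge2$. We say that $g_m\cdots g_1$ *links $i$ to $j$ at time $s$* if there are indices $i=i_0,i_1,\dots,i_m=j$ such that $u^s_{i_l}=g_l(u^s_{i_{l-1}})$ for all $l$.

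**Proposition 5** *The words of length at most $d$ that link some pair of indices at some time compute $d^{O(\log d)}$ different maps, whatever the value of $T$.*

*Proof:* Call a set of words of length at most $m$ an *$(m,i,j)$-cover* if, whenever a word of length at most $m$ links $i$ to $j$ at a time $s$, some word in the set computes the same map and is valid at $u_i^s$. Let $C_m^{ij}$ be a smallest cover, and put $N_m=\max_{i,j}|C_m^{ij}|$. Clearly $N_1\le|\mathcal G|$.

For $w\in C_m^{ij}$ let

$$S(w)=\{s\mid u_i^s\in D(w),\ u_j^s\in w(D(w))\}.$$

This is an interval of times, because both coordinates are non-decreasing.

A given time $s$ belongs to $S(w)$ for at most $2\Omega(m)$ words of $C_m^{ij}$. Indeed, these words compute at most $\Omega(m)$ maps by Proposition 4. If three computed the same map, their domains would share the point $u_i^s$. One domain would then lie in the union of the other two, and its word could be dropped from the cover.

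Now let a word of length at most $2m$ link $i$ to $j$ at time $s$. Split it, at some index $k$, into two words of length at most $m$. These are covered by some $w_1\in C_m^{ik}$ and $w_2\in C_m^{kj}$ with $s\in S(w_1)\cap S(w_2)$. The product $w_2w_1$ computes the same map and is valid at $u_i^s$. So the products whose time intervals meet form a $(2m,i,j)$-cover.

When two intervals meet, one contains the first element of the other. Each $k$ therefore contributes at most $2N_m\cdot2\Omega(m)$ products, and

$$N_{2m}\le4d\,\Omega(m)\,N_m.$$

Iterating this inequality $\lceil\log_2d\rceil$ times proves the claim. □

### 4.2 COMPUTING LEAST SOLUTIONS

**Definition 6 (Cell system)** *A cell system in real unknowns $u_1,\dots,u_d$ is a finite set of inequalities $u_i\ge\min(1,e_1,\dots,e_k)$ that includes $u_i\ge0$ for every $i$. Each term $e_l$ is a rational constant or has the form $g(u_j)$ with $g\in\mathcal G$. In one exceptional occurrence in the whole system, $g$ may be any increasing rational affine map.*

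We solve these systems by max-strategy iteration [Gawlitza and Seidl, 2011], and include its correctness proof for convenience. What is new is the bound on the number of iterations.

**Proposition 6** *A cell system of size $n$ has a least solution. It lies in $[0,1]^d$ and can be computed in time $n^{O(\log n)}$.*

*Proof:* A *strategy* selects one inequality for each unknown. The selected right-hand sides form a monotone concave map $F:\mathbb R^d\to\mathbb R^d$ with $F\le1$. We maintain a strategy and a vector $u$ such that:

1. $u=F(u)$;
2. $u\le v$ for every solution $v$;
3. some $z\le u$ satisfies $z<F(z)$ in every coordinate.

Initially we select the inequalities $u_i\ge0$, with $u=0$ and $z=(-1,\dots,-1)$.

If $u$ is a solution, it is the least one. Otherwise we switch one unknown to an inequality that $u$ violates, obtaining a map $F'$. The polyhedron $\{y\mid y\le F'(y)\}$ contains $u$, is bounded above, and is closed under componentwise maximum and under $F'$. Maximizing the sum of the coordinates by linear programming gives its greatest element $u'$. We have $u'=F'(u')$, $u'\ge u$ and $u'\ne u$.

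For invariant 3, take $z'=(1-\theta)z+\theta u$ with $\theta<1$ close to 1. Then $z'<F'(z')$, by concavity in the unchanged coordinates and by continuity in the switched one.

For invariant 2, let $v$ be a solution, so that $z'\le u\le v$. Let $y$ be the last point of the segment from $z'$ to $u'$ with $y\le v$. If $y\ne u'$, concavity gives $y<F'(y)\le F'(v)\le v$ in every coordinate, so $y$ is not the last such point. Hence $u'\le v$.

It remains to count the iterations. The successive vectors form an increasing chain in $[0,1]^d$. Take one of them, $u$, and choose for each unknown a term that attains the minimum in $u=F(u)$. Following these choices from any unknown, we traverse a simple path that ends at a constant or enters a simple cycle.

Let $f$ be the composition around such a cycle, based at an index $j$. Then $f(u_j)=u_j$, while invariant 3 gives $f(z_j)>z_j$. So $f$ is not the identity, and $u_j$ is its only fixed point.

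The exceptional term occurs at most once on the path and the cycle together. Removing it leaves at most three words of length at most $d$, each linking two indices at this time. The value of the unknown is determined by the maps these words compute, the position of the exceptional term, and possibly one constant of the system. By Proposition 5, each coordinate takes $n^{O(\log n)}$ values along the chain. Every iteration increases some coordinate and takes polynomial time. □

**Theorem 2 (Quasi-polynomial entailment)** *If $\mathcal V$ is monotone and separated, then $\mathrm{ENT}(\mathcal V)$ can be decided, and $\|q\|_P$ computed exactly, in time $n^{O(\log n)}$.*

*Proof:* Consider systems made of non-strict rational bounds on sorts and of inequalities $\min(e_1,\dots,e_k)\le p$. Here $p$ is an atom and each $e_l$ is an atom or a rational constant, except that one occurrence may be $q+\epsilon$.

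The existence of a 1-model is such a system. By Proposition 2, so is the existence of a counterexample in a level interval $(t_0,t_1]$. To see this, represent $t$ by an atom $p_0$ on a new sort, and write the conditions of Definition 3 with $p_0$ in place of $t$. Active interval facts become bounds. Add $t_0+\epsilon\le p_0$ and $q+\epsilon\le p_0$. The condition $p_0\le t_1$ is either vacuous or an upper bound on the new sort. It thus suffices to solve these systems.

Let $B$ consist of 0, 1, the floors and ceilings of the bounds, and the ends of every interval $[k,k+1]$ on which an atom of the system is non-constant. This set has polynomial size. Clipping values to $[\min B,\max B]$ preserves solutions, so we consider only solutions in that range. Call the intervals between consecutive elements of $B$ *cells*.

For each sort $x$ we maintain a cell $[k_x,k'_x]$, initially the lowest, such that every solution has $x\ge k_x$. Write $x=k_x+(k'_x-k_x)u_x$. As a function of $u_x\in[0,1]$, each atom on $x$ is a constant or a piece. Form a cell system from the inequalities $u_x\ge0$ and the following ones:

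- An inequality whose head is a piece $\psi(u_x)$ gives $u_x\ge\min(1,\psi^{-1}e_1,\dots,\psi^{-1}e_k)$.
- A bound $x\ge l$ gives $u_x\ge\min(1,(l-k_x)/(k'_x-k_x))$.

Compute its least solution $u^*$, and let $I^*$ be the corresponding interpretation. Any solution of the original system yields a solution of the cell system when each $u_x$ is capped at 1. Hence every solution lies above $I^*$.

If $I^*$ is a solution, we accept. If it exceeds an upper bound, we reject. Otherwise it violates a lower bound on some sort $x$, or an inequality whose head is on some sort $x$. By construction, either $u_x^*=1$ or that head is constant on the cell. In both cases monotonicity shows that every solution has $x>k'_x$. We move $x$ to the next cell and repeat, rejecting if there is no next cell.

There are polynomially many rounds, and Proposition 6 bounds the cost of each. □

## 5 THE REMAINING VOCABULARIES

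### 5.1 OPPOSITE EDGES

**Proposition 7** *If $\mathcal V$ is not monotone, then $\mathrm{ENT}(\mathcal V)$ is coNP-hard for non-recursive programs with interval facts.*

*Proof:* Suitable shifts give atoms $U(x)$ and $L(x)$ that are strictly increasing and strictly decreasing, respectively, on $[0,1]$. Satisfiability is NP-complete for CNF formulas in which each clause is entirely positive or entirely negative [Garey and Johnson, 1979].

Given such a formula in variables $X_i$, take the facts $x_i\in[0,1]$, $y_0\in[0,0]$ and $y_1\in[1,1]$. Translate $\bigvee_{i\in S}\neg X_i$ and $\bigvee_{i\in S}X_i$ respectively as

$$\bigwedge_{i\in S}U(x_i)\to U(y_0),\qquad \bigwedge_{i\in S}L(x_i)\to L(y_1),$$

and give every clause weight 1. At level 1, the first rule says that $x_i=0$ for some $i\in S$, and the second that $x_i=1$ for some $i\in S$. So a 1-model exists iff the formula is satisfiable. If $q$ is an atom on a new sort, then $P\models(q,1)$ iff the formula is unsatisfiable. □

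### 5.2 SMALL TRANSLATIONS

From now on $\mathcal V$ is monotone and not separated. This hypothesis gives small translations, but says nothing about their position or the length of their words. The next three propositions bring both under control.

**Proposition 8** *For arbitrarily small $\delta>0$ there is a word $\tau_\delta$ that computes $u\mapsto u+\delta$ and is valid on $[0,1-\delta]$.*

*Proof:* For each shape, the ranges $\phi([0,1])$ of its pieces tile $[0,1]$. If all these tilings were equal, every transfer with a domain of positive length would be the identity, contradicting Proposition 3. At the first place where two tilings differ, we find pieces with $\phi(0)=\psi(0)$ and $\phi(1)<\psi(1)$. They give a transfer $f(u)=\lambda u$, with $0<\lambda<1$, that is valid on $[0,1]$.

Let $0<\epsilon<\lambda$. Take a word $w$ that translates by $\delta_0$, where $0<\delta_0<\epsilon|D(w)|$; we invert it if necessary to obtain this sign. Its domain is the intersection of the intervals $v^{-1}([0,1])$ over its initial parts $v$. So some initial part $v$ maps $D(w)$ onto an interval $[0,r]$.

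The word $vwv^{-1}$ translates by some $\delta_1\in(0,\epsilon r)$ and is valid on $[0,r-\delta_1]$. Choose $k\ge0$ with $\lambda r<\lambda^k\le r$. Then $f^{-k}vwv^{-1}f^k$ translates by $\delta=\delta_1/\lambda^k<\epsilon/\lambda$ and is valid on $[0,1-\delta]$. □

It follows that, for every integer $j$, the word $\tau_\delta^j$ is valid at $u$ whenever $u$ and $u+j\delta$ both lie in $[0,1]$.

**Proposition 9** *There is a word $h$ of slope $\rho=a/b$, with $a>b\ge2$ coprime, that has a fixed point $c$ in the interior of $D(h)$.*

*Proof:* The slopes of the words with domains of positive length form a group. Indeed, two such words $w$ and $w'$ can be composed after inserting a power of some $\tau_\delta$ that moves the midpoint of $w(D(w))$ into the interior of $D(w')$. By Proposition 3 and (F2), one such word $w$ has a slope $\rho$ of the required form.

Let $u_0$ be the midpoint of $D(w)$. Choose $j$ so that $h=\tau_\delta^jw$ satisfies $|h(u_0)-u_0|\le\delta$. The fixed point of $h$ is within $\delta/(\rho-1)$ of $u_0$. For small $\delta$ it is interior to $D(w)$, and hence to $D(h)$. □

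Fix $h$ and $c$. Fix a rational $r>0$ with $[c-2r,c+2r]\subseteq D(h)$, and a word $\tau=\tau_\delta$ with

$$(ab+a)\,\delta\le r/2.$$

The four words $h^{\pm1},\tau^{\pm1}$ are valid on a neighborhood of $[c-r,c+r]$. In the next two propositions we use the coordinate $y=u-c$, so that $h(y)=\rho y$ and $\tau(y)=y+\delta$.

**Proposition 10** *Given $K\ge1$ and $s\in b^{-K}\mathbb Z$ with $|s|\le1$, one can compute, in time polynomial in $K$, a product of $O(K)$ factors $h^{\pm1},\tau^{\pm1}$ that translates by $s\delta$. On any input with $|y|\le r/2$, the value after each factor lies in $[-r,r]$.*

*Proof:* Put $s_0=s$. For $i<K$ put $s_{i+1}=(s_i-k_i)/\rho$, choosing $k_i\in\{0,\dots,a-1\}$ so that $s_{i+1}\in b^{i+1-K}\mathbb Z$. This is possible because $b$ is invertible modulo $a$. By induction $|s_i|\le ab$, since $(ab+a)/\rho=b(b+1)\le ab$. In particular, $s_K$ is a bounded integer. Take the product

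$$(\tau^{k_0}h)(\tau^{k_1}h)\cdots(\tau^{k_{K-1}}h)\,\tau^{s_K}h^{-K}.$$

It sends $y$ successively to $\rho^{-i}y+s_i\delta$ for $i=K,K-1,\dots,0$. The value after each factor has absolute value at most $|y|+(ab+a)\delta\le r$. □

### 5.3 ENCODING AN ASSIGNMENT IN THE TRUTH LEVEL

By a *circuit* we mean an acyclic circuit with one real input, one output, and gates $\min$, $\max$, $h^{\pm1}$ and $\tau^{\pm1}$. It is *safe* at $y$ if, on input $y$, all its wires have values in $[-r,r]$.

**Proposition 11** *Fix a rational $\gamma$ with $0<\rho\gamma\le\delta/4$. From a CNF formula $\Gamma$ one can compute in polynomial time a circuit $C$, safe on $[0,\gamma]$, such that:*

1. *if $\Gamma$ is unsatisfiable, then $C(y)>y$ for all $y\in[0,\gamma]$;*
2. *if $\Gamma$ is satisfiable, then $C(y)<y$ for some $y\in(0,\gamma)$.*

*Proof:* We first allow exact translations by any rational of absolute value at most $\delta$. The *fold* by $e$ is the monotone operation

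$$(u,v)\longmapsto(\max(u,v)-e,\ \min(u,v)+e).$$

It preserves the mean of the two wires, and changes their half-difference $d$ into $|d|-e$. If $|d|\le2e$, the new half-difference has absolute value at most $e$.

*Reading the assignment.* Let $\Gamma$ have variables $X_1,\dots,X_k$. We may assume that $\Gamma$ and its clauses are non-empty. Put $\mu=(1+1/\rho)/2$ and $e_j=(1-\mu)\gamma2^{-j}$. Starting from the pair $(y,h^{-1}(y))$, fold by $e_1,\dots,e_k$. The successive pairs are $\mu y\pm d_j$, where

$$d_0=(1-\mu)y,\qquad d_j=|d_{j-1}|-e_j,\qquad |d_j|\le e_j.$$

Assign the wire $\mu y+d_j$ to the literal $X_j$, and the wire $\mu y-d_j$ to $\neg X_j$. For each clause take the minimum of the wires of its literals, and let $z$ be the maximum of these minima. Note that $|z|\le\gamma$.

If $z<\mu y$, then setting $X_j$ true exactly when $d_j<0$ satisfies $\Gamma$. So $z\ge\mu y$ for all $y\in[0,\gamma]$ when $\Gamma$ is unsatisfiable.

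Conversely, take a satisfying assignment. Put $\sigma_j=-1$ if $X_j$ is true and $\sigma_j=1$ otherwise, and put $\sigma_0=1$. Define

$$d_k=\sigma_ke_k/2,\qquad d_{j-1}=\sigma_{j-1}(d_j+e_j).$$

Downward induction gives $e_k/2\le|d_j|\le e_j-e_k/2$, and $d_j$ has sign $\sigma_j$. Hence the input $y=d_0/(1-\mu)$ lies in $(0,\gamma)$ and produces exactly these half-differences. For this input, $z\le\mu y-e_k/2$.

*Restoring the slope.* Since $\mu<1<\rho$, there is a rational $\theta\in(0,1)$ with $\theta\mu+(1-\theta)\rho=1$. Put $\xi=\theta e_k/4$ and consider

$$o=\theta z+(1-\theta)h(y)+\xi=y+\theta(z-\mu y)+\xi.$$

If $\Gamma$ is unsatisfiable, then $o\ge y+\xi$ throughout $[0,\gamma]$. If it is satisfiable, then $o\le y-\xi$ at the input found above. It is enough to compute $o$ with an error below $\xi$.

Folding two wires with values in $[-\delta,\delta]$ by $\delta/2,\delta/4,\dots,\delta/2^K$ gives their mean with error at most $\delta2^{-K}$. All values met on the way lie in $[-2\delta,2\delta]$.

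Let $\theta_1,\dots,\theta_K$ be the first $K\ge2$ binary digits of $\theta$. Start from $h(y)$. For $i=K,\dots,1$, average the current wire with $z$ if $\theta_i=1$, and with $h(y)$ otherwise. Each step halves the earlier errors, so the accumulated error stays below $2\delta2^{-K}$. Since $|z|,|h(y)|\le\delta/4$, the operands stay in $[-\delta,\delta]$. A final translation by $\xi$ gives $o$ with error $O(2^{-K})$.

*Removing the exact translations.* Round each translation amount to a nearest multiple of $\delta b^{-K}$. Apart from the two exact gates $h(y)$ and $h^{-1}(y)$, the circuit uses only minima, maxima and translations, and these do not amplify errors. There are $O(k+K^2)$ translations, so the total error is $O((k+K^2)2^{-K})$.

A suitable $K=O(k)$ makes this error smaller than $\xi$. Every translation then receives an input of absolute value at most $3\delta\le r/2$. Implementing the translations by Proposition 10 gives a safe circuit of polynomial size. □

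**Theorem 3 (Hardness)** *If $\mathcal V$ is monotone and not separated, then $\mathrm{ENT}(\mathcal V)$ is coNP-hard. This holds for satisfiable non-recursive programs that have no interval facts and use a fixed finite set of shifts.*

*Proof:* We return to the coordinate $u$ and expand $h^{\pm1},\tau^{\pm1}$ into transfers. These four words are valid on a neighborhood of $[c-r,c+r]$. So all values in a safe computation, including the new intermediate ones, lie in a fixed compact subset of $(0,1)$. Hence there is a constant $t_*<1$ with $\phi(u)\le t_*$ for every such value $u$ and every piece $\phi$.

Next we connect the circuit to the level $t$. Some piece $\phi$ has $\phi(1)=1$. By Proposition 8 there is a word $w_0$, valid near $c$, with $\phi(w_0(c))>t_*$. Consider the finitely many increasing affine functions $\psi v$, where $\psi$ is any piece and $v$ is an initial part of $w_0$. For a small enough rational $\gamma>0$, one of them, say $\chi w$, is the greatest throughout $[c,c+\gamma]$. We also take $\gamma$ small enough for Proposition 11, and for $w$ to be valid on a neighborhood of $[c,c+\gamma]$.

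Put $t_0=\chi w(c)$ and $t_1=\chi w(c+\gamma)$, so that $t_*<t_0<t_1\le1$. None of these choices depends on the input formula.

Given $\Gamma$, form the circuit that applies $w^{-1}$, then the circuit $C$ of Proposition 11, and then $w$. Introduce a sort for each wire, with $x_{\rm in}$ and $x_{\rm out}$ for the first and the last. The program $P$ contains the following clauses of weight 1:

- the fact $[\chi](x_{\rm in})$;
- the rule $[\phi](x)\to[\psi](x')$ for each gate $x'=\psi^{-1}\phi(x)$;
- the rule $[\chi](x)\wedge[\chi](x')\to[\chi](x'')$ for each gate $x''=\min(x,x')$;
- the rules $[\chi](x)\to[\chi](x'')$ and $[\chi](x')\to[\chi](x'')$ for each gate $x''=\max(x,x')$.

The goal is $q=[\chi](x_{\rm out})$, and $P$ also contains the fact $(q,1-t_1)$. This program is non-recursive. It has a 1-model, since every atom equals 1 when all sorts are large enough.

We claim that $P\models(q,1-t_0)$ iff $\Gamma$ is unsatisfiable. The last fact excludes counterexamples with $t>t_1$ and is inactive for $t\le t_1$. The levels $t\in(t_0,t_1]$ are the numbers $t=\chi w(c+y)$ with $y\in(0,\gamma]$.

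For such a level, feed the whole circuit with $\chi^{-1}(t)$, so that $C$ receives $c+y$. Every computed value $u$ up to the output of $C$ lies in $(0,1)$ and satisfies $\phi(u)\le t$ for all pieces $\phi$. Along $w^{-1}$ this holds by the choice of $\chi w$, and inside $C$ it holds because $t_*<t$.

It follows by induction that, in every $t$-model, each of these sorts is at least its computed value. The first fact gives $x_{\rm in}\ge\chi^{-1}(t)$. For a transfer gate with computed values $u$ and $u'$, the bound $x\ge u$ gives

$$[\psi](x')\ge\min(t,\phi(u))=\psi(u'),$$

which forces $x'\ge u'$ because $u'\in(0,1)$. The same argument applies to minimum and maximum gates.

**Case** $\Gamma$ unsatisfiable. In every $t$-model, the output sort of $C$ is at least $c+y$. Continue the induction along $w$, with lower bounds $v(c+y)$ for its initial parts $v$. The truth values involved are again at most $t$. We obtain $I(q)\ge\chi w(c+y)=t$, so there is no counterexample.

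**Case** $\Gamma$ satisfiable. Take $y\in(0,\gamma)$ with $C(y)<y$, let $t=\chi w(c+y)$, and put $y'=\max(C(y),0)<y$. Give each sort its computed value, except that the output of $C$ is set to $c+y'$ and $w$ is evaluated from there. All rules then have truth value 1, and $[\chi](x_{\rm in})=t$. This is a $t$-model with $I(q)=\chi w(c+y')<t$, hence a counterexample.

Proposition 1 completes the proof. □

Combining Propositions 2 and 7 with Theorems 1, 2 and 3, we obtain the classification.

**Theorem 4 (Dichotomy)** *Let $\mathcal V$ be a vocabulary as in Definition 1, with programs as in Definition 2. If $\mathcal V$ is monotone and separated, then $\mathrm{ENT}(\mathcal V)$ is decidable in time $n^{O(\log n)}$. Otherwise it is coNP-complete, even for non-recursive programs. If $\mathcal V$ consists of trapezoids and ramps, the first case holds iff all its shapes are ramps of one direction and all ratios of their widths are powers of one integer.*

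In the second case, no sound and complete calculus has efficiently checkable proofs of polynomial length, unless NP = coNP. In the first case, the problem is not coNP-hard, unless every problem in NP can be solved in quasi-polynomial time.

## 6 RELATED WORK

The language and its semantics come from [Alsinet and Godo, 2000]. Deduction with fuzzy constants was developed further in [Alsinet and Godo, 2001; Alsinet et al., 2002] and applied to argumentation in [Alsinet et al., 2008]. Completeness with unification is obtained in that line of work for restricted classes of programs. We allow all programs and classify the vocabularies instead. [Dellunde et al., 2011] prove completeness and complexity results for logics of necessity over Gödel logic, where propositional variables are not tied to fixed membership functions.

Constraints closed under minimum or maximum are tractable on finite ordered domains [Jeavons and Cooper, 1995]. [Bodirsky and Mamino, 2018] study their semilinear counterparts, place the translation-invariant ones in NP ∩ coNP, and identify a polynomial subclass. Both papers show that adding any non-closed relation to the full class gives hardness, and Proposition 7 is an argument of that familiar kind. [Chatterjee et al., 2024] classify linear equations with minima and maxima whose coefficients are part of the input. In our setting the affine maps are fixed and act only inside a bounded interval. Theorems 2 and 3 show that this produces a further borderline within the minimum-closed class.

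Several of our techniques are adapted from other areas. Definition 5 is modeled on the weak separation condition for self-similar sets [Lau and Ngai, 1999; Zerner, 1996]. The algorithm in Proposition 6 is due to [Gawlitza and Seidl, 2011]; see [Monniaux and Seidl, 2026] for a recent account. The halving argument in Proposition 5 follows the quasi-polynomial bound of [Gusfield, 1980] for parametric shortest paths, with separation taking the place of optimality. The digits in Proposition 10 form an expansion in a rational base, in the spirit of [Akiyama et al., 2008]. Finally, iterating a tent map is a standard way to obtain exponentially many linear pieces from a small circuit [Telgarsky, 2016]. Our fold performs that iteration on the difference of two monotone wires.
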